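# The Price of Confidence for Blind Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage stochastic optimization, a decision is chosen from a finite set $X$ before a random scenario is revealed, and postponing a purchase raises its price by a factor of at most $\lambda$. Charikar, Chekuri and Pál showed that an $\alpha$-approximation algorithm for explicitly listed scenarios yields a $(1+\varepsilon)\alpha$-approximation when scenarios can only be sampled. One of their reductions inspects the samples and discards the expensive ones. The other calls the algorithm $\Theta(\varepsilon^{-1}\log\delta^{-1})$ times, where $\delta$ is the failure probability. This second reduction is *blind*: all it sees of the samples is the decision and the total cost reported by each call.

We determine how far blind reductions can be improved. Fix $\alpha>1$, a number $k$ of nonadaptive calls, and $\delta<2^{-k}$. As $\varepsilon\to0$ and $\lambda,|X|\to\infty$, the number of samples that is necessary and sufficient is
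$$\lambda\ln|X|\cdot(1/\varepsilon)^{\delta^{-1/k}+o(1)}.$$
For a single call the exponent is therefore exactly $1/\delta$. The optimal method gives the samples random Pareto weights, and the hard instance is built from a stable law.

We also show that, for a fixed target ratio between $\alpha$ and $\lambda$, any blind reduction with $N$ samples and failure probability $1/N$ needs $\Omega(\log N/\log\log N)$ calls, even if they are adaptive. This is tight when $3\le|X|\le\exp(N^{1/3})$.

## 1 Introduction

A planner who must commit resources before demand is known often has a simulator for the demand but no formula for its distribution. The planner's problem takes the form
$$\min_{x\in X} f(x)=c(x)+\mathbf E_\omega[q(x,\omega)]. \tag{1}$$
Here $c(x)$ is paid at once, and $q(x,\omega)$ is paid after a scenario $\omega$ is drawn from a distribution $\pi$. Given samples $\omega_1,\dots,\omega_N$ and a probability vector $w$, one can replace $f$ by
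$$\hat f_w(x)=c(x)+\sum_{i=1}^N w_i\,q(x,\omega_i). \tag{2}$$
Equal weights give the *sample average approximation* (SAA). For combinatorial problems, minimizing (2) is usually NP-hard, so it is handed to an $\alpha$-approximation algorithm, which we call the *solver*.

A small example shows why an approximate solver is harder to use than an exact one. A company faces an unavoidable repair bill $H$ of mean 1. It may also buy a useless machine at price $B$. An exact solver never buys the machine. An $\alpha$-approximate solver may buy it whenever $B\le(\alpha-1)\hat H$, where $\hat H$ is the average bill in the sample. Thus a sample that overestimates the bill permits the solver to waste money. A larger sample does not help in the worst case. If $H=2N$ with probability $1/(2N)$ and is zero otherwise, then $\hat H\ge2$ with probability at least $1-e^{-1/2}$, whatever $N$ is.

Kleywegt, Shapiro and Homem-de-Mello [8] bounded the sample size of SAA in terms of the variance of the costs. Shmoys and Swamy [13] replaced the variance by the inflation factor $\lambda$ for a class of linear programs, and showed that a dependence on $\lambda$ is necessary. Charikar, Chekuri and Pál [1] treated arbitrary finite $X$ and approximate solvers, and theirs is the work closest to ours. More recent bounds for integer programs [2] concern uniform convergence, empirical minimization and unrestricted algorithms, rather than reductions to a solver with a multiplicative guarantee.

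Two remedies for the difficulty above are given in [1]. *Rejection* computes or approximates the cost of every sampled scenario, drops the most expensive ones, and calls the solver once. *Repetition* never looks at a scenario. It solves $\Theta(\varepsilon^{-1}\log\delta^{-1})$ independent sample problems and keeps the answer of least value. Both achieve ratio $(1+\varepsilon)\alpha$ with probability $1-\delta$. We ask how many calls and samples are needed by *blind* methods, which, like repetition, reach the scenarios only through the solver.

**Results:** Let $\rho>\alpha>1$ be the target ratio, and put
$$\zeta=\frac{\rho-\alpha}{\rho-1}.$$
For fixed $\alpha$ and $\rho=(1+\varepsilon)\alpha$ with $\varepsilon\le1$, we have $\zeta=\Theta(\varepsilon)$. Our main result is that the least worst-case failure probability of a blind method with $N$ samples and $k$ nonadaptive calls is
$$(1+o(1))\left(\frac{\ln(1/\zeta)}{\ln\big(N/(\lambda\ln|X|)\big)}\right)^{k}. \tag{3}$$
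Here $\alpha$ and $k$ are fixed, $\rho$ is bounded, and $\lambda$, $|X|$ and $N/(\lambda\ln|X|)$ tend to infinity. The fraction in (3) must stay below a constant less than $1/2$. This is Corollary 15, which follows from the finite bounds in Theorems 9 and 12. For instance, 99% confidence costs $\lambda\ln|X|\cdot\varepsilon^{-100+o(1)}$ samples with one call and $\lambda\ln|X|\cdot\varepsilon^{-10+o(1)}$ with two.

For adaptive blind methods and fixed $\alpha<\rho<\lambda$, we prove that the failure probability is at least $(\Omega(1)/(k^6\ln 2kN))^k$ (Theorem 16). A single blind call thus needs $\exp(\Omega(1/\delta))$ samples, whereas the sample size of rejection grows only as $\log(1/\delta)$.

Along the way we revisit plain SAA. It is remarked in [1], on the basis of Markov's inequality, that one run succeeds with probability only $O(\varepsilon)$. That remark is too pessimistic, although the theorems of [1] are unaffected. With enough samples, the worst-case success probability tends to $1/e$ as $\varepsilon\to0$, and $O(\log\delta^{-1})$ repetitions suffice (Theorem 7).

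Our lower bounds are oracle bounds: the solver may return any answer that meets its guarantee. They do not apply to methods that read the costs of individual scenarios.

Several of our tools have precedents. The constant $1/e$ comes from Feige's inequality [5] in its sharp form [7]. Sampling at many scales has been used to overcome Markov's inequality in $\ell_1$ sketching [11], and unequal weights have been studied for St. Petersburg games [3]. That power-law multipliers produce stable sums is the idea behind the LePage series [10]. To our knowledge, the trade-off (3) and both lower bounds are new.

## 2 Preliminaries

We use the assumptions of [1].

- **(A1) Non-negativity.** Both $c$ and $q$ are non-negative.
- **(A2) Empty First Stage.** Some $0\in X$ has $c(0)=0$ and $q(x,\omega)\le q(0,\omega)$ for all $x,\omega$.
- **(A3) Bounded Inflation Factor.** For all $x,\omega$ we have $q(0,\omega)-q(x,\omega)\le\lambda c(x)$, where $\lambda\ge1$.

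The set $X$ is finite, $x^*$ minimizes $f$, and $Z^*=f(x^*)$ is finite. If $Z^*=0$ then $q$ vanishes almost surely and there is nothing to estimate, so we assume $Z^*>0$. Throughout, $\rho>\alpha>1$ and $0<\delta\le1/2$. We will often use the identity
$$\rho=1+\frac{\alpha-1}{1-\zeta}. \tag{4}$$

**Definition 1** *A* solver *receives a probability vector $w$ on the samples and returns a pair $(x,v)$ with*
$$\hat f_w(x)\le v\le\alpha\min_{x'\in X}\hat f_w(x').$$

One should think of $v$ as the cost of the two-stage solution that the solver found.

**Definition 2** *A* blind $(N,k)$-method *is a randomized procedure that knows $X,c,\lambda,\alpha,\rho$. It refers to $N$ independent samples by their indices, without seeing them. It makes $k$ calls to the solver and outputs an element $\bar x\in X$. It is* nonadaptive *if it chooses all weight vectors before seeing any answer. It* fails *if $f(\bar x)>\rho Z^*$.*

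Worst-case failure probabilities are suprema over instances and solvers. We need four known facts.

**Fact 3 (Bernstein's inequality)** *If independent mean-zero variables are bounded by $b$ in absolute value and have total variance at most $V$, then their sum exceeds $t>0$ with probability at most $\exp(-t^2/(2V+2bt/3))$.*

**Fact 4 (Harris's inequality; see [4])** *Let $E_1,\dots,E_k$ be events determined by finitely many independent real variables. If all are increasing, or all are decreasing, then $\Pr[\bigcap_jE_j]\ge\prod_j\Pr[E_j]$.*

**Fact 5** *Let $S_n$ be the partial sums of i.i.d. non-negative variables of mean $\mu>0$, and let $t>1$. Then:*

- (a) $\Pr[S_n<(n+1)\mu]\ge1/e$ for every $n\ge1$ [7, Theorem 1.1];
- (b) $\Pr[S_n\le nt\mu\text{ for all }n]\ge1-1/t$ (the reverse martingale maximal inequality; see [12, Theorem 1.1]);
- (c) $\sum_{n\ge1}\frac1n\Pr[S_n>nt\mu]=-\ln\Pr[S_n\le nt\mu\text{ for all }n]$ (Sparre Andersen and Spitzer; see [6, XII.7]).

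**Fact 6** *Let $(Y_t)$ be a non-zero Lévy process with mean zero and no negative jumps, and let $\psi(s)=\ln\mathbf E[e^{-sY_1}]$. Let $\tau$ be an independent exponential variable of mean $T$, and let $s>0$ solve $\psi(s)=1/T$. Then*
$$\Pr[Y_\tau<0]=\frac{\psi(s)}{s\psi'(s)}.$$

Indeed, by [9, Corollary 8.9], the variable $-Y_\tau$ has density $e^{-sy}/(T\psi'(s))$ at $y>0$.

## 3 Equal Weights

All our upper bounds use the same rule. We make $k$ calls, with disjoint samples and independently chosen weights, and output the decision with the least reported value $v$. Only the weights will vary. We begin with equal weights.

**Theorem 7** *Let $\gamma=(\rho-\alpha)/(2\rho)$ and $n_0=\lceil8\lambda\gamma^{-2}\ln(k|X|/\delta)\rceil$.*

*(a) If each call puts equal weights on $n\ge n_0$ samples, the failure probability is at most $(1-1/e)^k+\delta$. For $k=1$ and every $n$, the worst-case failure probability is at least $1-e^{-(1-\zeta)}$.*

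*(b) Let $n_1>n_0$. If each call instead draws its sample size $n\in\{n_0,\dots,n_1\}$ with probability proportional to $1/n$, the failure probability is at most*
$$\left(\frac{\ln(2/\zeta)}{\ln(n_1/n_0)}\right)^k+\delta.$$

So every sample size is bad for some distribution, but no distribution is bad for most sample sizes on a logarithmic scale.

We first isolate what a call must satisfy. Put $h_i=q(x^*,\omega_i)$, $\mu=\mathbf E[h_i]$ and $L=\ln(k|X|/\delta)$. Given $\sigma\in(0,1)$, let $\gamma=\sigma(\rho-\alpha)/\rho$. We use the following two properties.

- **(P1)** The weights are *flat*: $\max_iw_i\le\gamma/(8\lambda L)$ and $\sum_iw_i^2\le\gamma^2/(8\lambda L)$.
- **(P2)** The call is *light*: $\sum_iw_ih_i\le\mu/(1-\zeta+\sigma\zeta)$.

**Lemma 8** *Suppose that all $k$ weight vectors are flat and independent of the samples. Then the failure probability is at most $\delta+\Pr[\text{no call is light}]$.*

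**Proof of Theorem 7:** Take $\sigma=1/2$. Equal weights on $n\ge n_0$ samples are flat. If $\mu=0$, every call is light almost surely. Otherwise a call is light exactly when $h_1+\dots+h_n\le nt\mu$, where $t=1/(1-\zeta/2)$.

Since $n\ge1/\gamma\ge2/\zeta$, we have $nt\ge n+1$. By Fact 5(a), each call is light with probability at least $1/e$. The calls are independent, so Lemma 8 gives the upper bound in (a).

For (b), Facts 5(b) and 5(c) give
$$\sum_{n\ge1}\frac1n\Pr[h_1+\dots+h_n>nt\mu]\le-\ln(1-1/t)=\ln(2/\zeta).$$
Divide by $\sum_{n=n_0}^{n_1}1/n\ge\ln(n_1/n_0)$ and apply Lemma 8.

For the lower bound in (a), take the example of the introduction. Let $t'>1/(1-\zeta)$ and $B=(\alpha-1)t'$. Let $H=nt'$ with probability $1/(nt')$ and $H=0$ otherwise. With probability at least $1-e^{-1/t'}$ some sample is non-zero, and the solver may then buy the machine. The resulting ratio is $1+B$, which exceeds $\rho$ by (4). Now let $t'$ decrease to $1/(1-\zeta)$. ■

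The lemma is proved by comparing each decision with $x^*$, following [1]. We use Bernstein's inequality to allow unequal weights.

**Proof of Lemma 8:** Condition on the weights. Fix a call and a decision $x$, and let $D(\omega)=q(x,\omega)-q(x^*,\omega)$. By (A2) and (A3),
$$-\lambda c(x)\le D\le\lambda c(x^*),$$
so $|D|\le\lambda f(x)$. By (A1), $\mathbf E|D|\le2f(x)$. Hence $\mathbf E[D^2]\le2\lambda f(x)^2$.

By (P1), the variables $w_i(\mathbf E[D]-D(\omega_i))$ are bounded by $\gamma f(x)/(4L)$ and have total variance at most $\gamma^2f(x)^2/(4L)$. By Fact 3, their sum exceeds $\gamma f(x)$ with probability at most $e^{-3L/2}$. A union bound shows that, with probability at least $1-\delta$, all calls and all $x$ satisfy
$$(1-\gamma)f(x)\le Z^*+\hat f_w(x)-\hat f_w(x^*).$$
An answer $(x,v)$ has $\hat f_w(x)\le v$ and $\hat f_w(x^*)\ge v/\alpha$. Every answer therefore satisfies $(1-\gamma)f(x)\le Z^*+(1-1/\alpha)v$.

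If some call is light, the least reported value is at most $\alpha Z^*/(1-\zeta+\sigma\zeta)$. By (4), the output then satisfies
$$\frac{(1-\gamma)f(\bar x)}{Z^*}\le1+\frac{\alpha-1}{1-\zeta+\sigma\zeta}=\rho-\frac{\sigma(\rho-\alpha)}{1-\zeta+\sigma\zeta}\le(1-\gamma)\rho.\qquad■$$

## 4 Pareto Weights

For failure probability $\theta$ per call, Theorem 7(b) uses a sample size proportional to $\varepsilon^{-2-1/\theta}$. Unequal weights remove the 2 from the exponent.

**Theorem 9** *Let $0<\theta<1/2$ and $0<\eta<1$. There is a nonadaptive blind method that makes $k$ calls, uses at most*
$$n=\left\lceil\frac{2^{12}\rho^2}{(\alpha-1)^2(1-2\theta)\eta^3}\cdot\lambda\ln\frac{k|X|}{\delta}\cdot\zeta^{-1/\theta}\right\rceil$$
*samples per call, and fails with probability at most $(\theta/(1-\eta))^k+\delta$.*

We cannot make the weighted average concentrate, since we know nothing about the tail of the costs. Instead we make it skewed, so that it usually lies below its mean. In this section and the next, let
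$$p=\frac1{1-\theta}\in(1,2).$$
Let $\xi_1,\xi_2,\dots$ be independent Pareto variables with $\Pr[\xi_i>y]=(\theta/y)^p$ for $y\ge\theta$. They have mean 1. Independently, let $\tau$ be exponential with mean $T$, and given $\tau$ let $K$ be Poisson with mean $\tau$. The method rests on the following inequality, which has no error term.

**Lemma 10** *Let $h_1,h_2,\dots$ be i.i.d. non-negative variables with finite mean $\mu$, independent of $(\tau,K,\xi)$. For every $T>0$,*
$$\Pr\Big[\sum_{i=1}^K\xi_ih_i>\mu\tau\Big]\le\theta.$$

**Proof of Theorem 9:** We apply Lemma 8 with $\sigma=\theta/2$. Write
$$Q=\zeta^{-1/\theta},\qquad\Delta=\theta\zeta,\qquad a=\frac{\alpha-1}{\rho},\qquad\eta'=\frac\eta4.$$
Then $\sigma\zeta=\Delta/2$ and $(1-\zeta)\gamma=a\Delta/2$.

Cap the multipliers at $b=\Delta Q\ge\theta$ by setting $\xi_i'=\min(\xi_i,b)$. Since $(\theta/b)^{p-1}=\zeta$,
$$\mathbf E[\xi_i']=1-\int_b^\infty(\theta/y)^p\,dy=1-\zeta+\Delta,$$
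$$\mathbf E[(\xi_i')^2]\le\int_0^b2y(\theta/y)^p\,dy=\frac{2\Delta^2Q}{2-p}\le V:=\frac{2\Delta^2Q}{1-2\theta}.$$
Set
$$\tau_0=\frac{64\lambda LQ}{(1-2\theta)\eta'a^2},\qquad T=\frac{\tau_0}{\eta'},$$
so that $n=\lceil T/\eta'\rceil$. Let $S=\sum_{i\le K}\xi_i'$. For each call, draw $(\tau,K,\xi)$ repeatedly until
$$\tau\ge\tau_0,\qquad K\le n,\qquad\sum_{i\le K}(\xi_i')^2\le\frac{V\tau}{\eta'},\qquad S\ge\Big(1-\zeta+\frac\Delta2\Big)\tau. \tag{5}$$
This step involves no scenarios. Then call the solver on $K$ fresh samples with weights $w_i=\xi'_i/S$.

*One draw satisfies (5) with probability at least $1-\eta$.* The first condition fails with probability at most $\tau_0/T=\eta'$. By Markov's inequality, the second and third each fail with probability at most $\eta'$. Given $\tau\ge\tau_0$, the sum $S$ has mean $(1-\zeta+\Delta)\tau$ and variance at most $V\tau$. By Chebyshev's inequality, the fourth condition then fails with probability at most $4V/(\Delta^2\tau_0)=\eta'a^2/(8\lambda L)\le\eta'$.

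*The weights are flat.* By (5), $\gamma S\ge a\Delta\tau/2$. Therefore
$$\frac{\sum_iw_i^2}{\gamma^2}\le\frac{4V}{\eta'a^2\Delta^2\tau}\le\frac1{8\lambda L},\qquad\frac{\max_iw_i}{\gamma}\le\frac{2Q}{a\tau}\le\frac1{8\lambda L}.$$

*The call is usually light.* If $\sum_{i\le K}\xi_ih_i\le\mu\tau$, then $\sum_iw_ih_i\le\mu\tau/S$, and (P2) follows from (5). Conditioning on (5) raises the bound of Lemma 10 to at most $\theta/(1-\eta)$.

The calls are independent, so Lemma 8 completes the proof. ■

**Proof of Lemma 10:** We may assume $\mu>0$. Let $(K_t)$ be a Poisson process of rate 1 and let $Y_t=\sum_{i\le K_t}\xi_ih_i-\mu t$. This process satisfies the hypotheses of Fact 6, and we must bound $\Pr[Y_\tau>0]$.

Let $\varphi(y)=e^{-y}-1+y\ge0$. Then $\psi(s)=\mathbf E[\varphi(s\xi_1h_1)]$. Integrating over $\xi_1$ and substituting $y=s\xi_1h_1$ gives
$$\frac{\psi(s)}{s^p}=p\theta^p\,\mathbf E\Big[h_1^p\int_{s\theta h_1}^\infty\varphi(y)\,y^{-p-1}\,dy\Big].$$
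The right side is non-increasing in $s$. Taking logarithmic derivatives gives $s\psi'(s)/\psi(s)\le p$ for all $s>0$. By Fact 6, $\Pr[Y_\tau<0]\ge1/p=1-\theta$. ■

## 5 A Matching Lower Bound

We now show that both the exponent $1/\theta$ and the factor $\lambda\ln|X|$ are necessary. The calls may share samples and use arbitrary weights.

**Theorem 12** *Let $0<\theta<1/2$ and $0<\eta<1/3$. Suppose that $\beta:=(1+\eta)^2\zeta<1$, that $\lambda\ge2\alpha/\eta$, and that $m\ge16$ is an integer. Put $d=\frac\eta2(\eta^3\theta^4/5)^{1/(1-2\theta)}$. If*
$$N\le\frac{\eta^2d}{4\alpha\ln(8/(\eta\zeta))}\cdot\lambda\ln m\cdot\beta^{-1/\theta}, \tag{6}$$
*then every nonadaptive blind $(N,k)$-method fails with probability at least*
$$(1-\eta)(1-2/m)\big((1-3\eta)\theta\big)^k$$
*for some instance with $|X|=m$ and some solver. This solver always reports the exact value $v=\hat f_w(x)$.*

We need a single distribution whose mean is overestimated, with probability about $\theta$, by every weighting. To gain the factor $\ln|X|$, we will let the solver fit its decision to the $r-1$ samples of largest weight. The overestimate then only has to cover the remaining weight.

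**Lemma 13** *Let $\theta,\eta,\beta,d$ be as in Theorem 12, and let $r\ge1$ be an integer. There is a random variable $H\ge0$ of mean $1-\beta$ with the following property. If $n\le rd\beta^{-1/\theta}$ and $u_1\ge\dots\ge u_n\ge0$, then independent copies of $H$ satisfy*
$$\Pr\Big[\sum_{i=1}^nu_iH_i\ge\sum_{i=r}^nu_i\Big]\ge(1-3\eta)\theta.$$

We derive the theorem first and prove the lemma in Section 5.2.

### 5.1 The Instance

**Proof of Theorem 12:** Let
$$g=\Big\lceil\frac1{\eta\zeta}\Big\rceil,\qquad r=1+\Big\lfloor\frac{\ln m}{2\ln 6g}\Big\rfloor,\qquad\kappa=\frac{2\alpha}{\eta\lambda}\le1,\qquad B=(\alpha-1)(1+\eta).$$
A scenario is *active* with probability $\kappa$. In an inactive scenario $q$ is zero. An active scenario carries a value $H$ from Lemma 13 and an independent uniform label $\ell\in\{1,\dots,rg\}$. The decisions are listed below, where $A$ ranges over the sets of $r-1$ labels.

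| Decision | $c$ | $\kappa q$ in an active scenario |
|---|---|---|
| $0$ | $0$ | $H+2\alpha$ |
| $y$ | $\eta+B$ | $H$ |
| $x_A$ | $\eta$ | $H+B\cdot\mathbf 1[\ell\notin A]$ |
| $x^*$ | $\eta$ | $H$ |
| a decoy | $\eta$ | $H+2\alpha$ |

Let $P$ consist of $0$, $y$ and the decisions $x_A$. There are $\binom{rg}{r-1}\le(6g)^{r-1}\le\sqrt m$ sets $A$. So at least $m-\sqrt m-2\ge m/2$ elements of $X$ lie outside $P$. We choose one of them uniformly at random to be $x^*$, and the rest are decoys.

Since $\eta+B\le2\alpha$, (A1) and (A2) hold. For $x\ne0$ we have $q(0,\omega)-q(x,\omega)\le2\alpha/\kappa=\lambda\eta\le\lambda c(x)$, which gives (A3).

*Only $x^*$ is acceptable.* We have $f(x^*)=1+\eta-\beta$. Since $\Pr[\ell\in A]\le\eta\zeta$, every other decision costs at least $f(x^*)+(1-\eta\zeta)B$. Its ratio is at least
$$1+(\alpha-1)\frac{1-\eta\zeta}{1-(1+\eta)\zeta}>1+\frac{\alpha-1}{1-\zeta}=\rho.$$

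*The solver.* Given $w$, the solver finds the minimizer of $\hat f_w$ within $P$, breaking ties in a fixed order. It returns this decision if its value is at most $\alpha\hat f_w(x^*)$, and otherwise returns $x^*$. In both cases it reports the exact value. This meets Definition 1, because a decoy is never better than $0$.

Fix a call. For active samples put $u_i=w_i/\kappa$, and let $\hat H=\sum_iu_iH_i$, so that $\hat f_w(x^*)=\eta+\hat H$. Let $s$ be the sum of all but the $r-1$ largest $u_i$. Choose $A$ to contain the labels of the samples left out of $s$. Then
$$\min\{\hat f_w(y),\hat f_w(x_A)\}\le\hat f_w(x^*)+B\min(1,s)\le\hat f_w(x^*)+(\alpha-1)(\eta+s).$$
If $\hat H\ge s$, the right side is at most $\alpha\hat f_w(x^*)$, and the solver answers from $P$.

*All calls together.* By Markov's inequality, with probability at least $1-\eta$ there are at most $\kappa N/\eta$ active samples. Since $6g\le8/(\eta\zeta)$, condition (6) gives $\kappa N/\eta\le rd\beta^{-1/\theta}$. Condition on such a set of active indices and on the coins of the method.

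By Lemma 13, each of the $k$ events $\hat H\ge s$ has probability at least $(1-3\eta)\theta$. These events are increasing in the $H_i$. By Fact 4, they all hold with probability at least $((1-3\eta)\theta)^k$.

Neither this joint event nor the answers given on it depend on which element outside $P$ is $x^*$. On this event the method therefore outputs $x^*$ with conditional probability at most $2/m$. This proves the bound on average over $x^*$, and hence for some fixed choice of $x^*$. ■

### 5.2 The Distribution

The variable $H$ is obtained from the following one.

**Lemma 14** *There is a non-negative compound Poisson variable $G$ of mean $1-\beta$ such that, for $n\le d\beta^{-1/\theta}$ and all $u_1,\dots,u_n\ge0$, independent copies of $G$ satisfy*
$$\Pr\Big[\sum_iu_iG_i\ge\sum_iu_i\Big]\ge(1-3\eta)\theta.$$

**Proof of Lemma 13:** Obtain $H$ from $G$ by dividing the jump rate by $r$ and multiplying the jump sizes by $r$. The average of $r$ independent copies of $H$ is then distributed as $G$.

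For $1\le j\le\lfloor n/r\rfloor$, let $G_j$ be the average of $H_{(j-1)r+1},\dots,H_{jr}$. Because the $u_i$ are sorted,
$$\sum_iu_iH_i\ge\sum_jru_{jr}G_j\qquad\text{and}\qquad\sum_jru_{jr}\ge\sum_{i=r}^nu_i.$$
Apply Lemma 14 with the weights $ru_{jr}$. ■

For Lemma 14 we start from a stable variable, because all its non-negative weighted sums have the same shape. We remove its small jumps to make it bounded below, and its largest jumps to lower its mean.

**Proof of Lemma 14:** Let $Y$ be the mean-zero stable variable with Lévy measure
$$\nu(dz)=\frac{p(p-1)}{\Gamma(2-p)}\,z^{-1-p}\,dz\qquad(z>0).$$
It satisfies $\mathbf E[e^{-sY}]=e^{s^p}$ for $s\ge0$. Note that $\theta\le p-1\le2\theta$. The characteristic function of $Y$ at $t$ has modulus
$$\exp\big(-|t|^p\sin((p-1)\pi/2)\big)\le\exp(-\theta|t|^p).$$
By Fourier inversion, $Y$ has a density bounded by $\Gamma(1+1/p)\theta^{-1/p}/\pi\le1/\theta$.

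Apply Fact 6 to the stable process with $Y_1=Y$. Since $Y_\tau$ is distributed as $\tau^{1/p}Y$, we get $\Pr[Y<0]=1/p$. Thus $\Pr[Y>0]=\theta$, and the density bound gives
$$\Pr[Y>\eta\theta^2]\ge(1-\eta)\theta. \tag{7}$$

Define $b_0<b_1$ by $b_0^{2-p}=\eta^3\theta^4/5$ and $(b_0/b_1)^{p-1}=\beta$. Then $d=\eta b_0^p/2$. The Lévy–Itô decomposition gives
$$Y=U+J+J'-D,\qquad D=\int_{b_0}^\infty z\,\nu(dz).$$
Here $U$ is the compensated sum of the jumps below $b_0$, $J$ is the sum of the jumps in $[b_0,b_1]$, and $J'$ is the sum of the jumps above $b_1$. Set $G=J/D$. Its mean is $1-(b_0/b_1)^{p-1}=1-\beta$.

The variable $U$ has mean zero. Using $\Gamma(3-p)\ge0.88$ and $\Gamma(2-p)\ge1$, we obtain
$$\mathrm{Var}(U)=\frac{p(p-1)}{\Gamma(3-p)}\,b_0^{2-p}\le\eta^3\theta^5,$$
$$\Pr[J'\ne0]\le\nu((b_1,\infty))\le2\theta b_1^{-p}=\frac{\eta\theta\beta^{1/\theta}}d.$$

The claim is trivial if $u=0$. Otherwise scale $u$ so that $\sum_iu_i^p=1$, which implies $\sum_iu_i^2\le1$. Take $n$ independent copies $Y^{(i)}=U_i+J_i+J_i'-D$ of the decomposition. Then:

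- $\sum_iu_iY^{(i)}$ is distributed as $Y$, so by (7) it exceeds $\eta\theta^2$ with probability at least $(1-\eta)\theta$;
- $\sum_iu_iU_i\ge\eta\theta^2$ with probability at most $\eta\theta$, by Chebyshev's inequality;
- some $J_i'$ is non-zero with probability at most $\eta\theta$, by the bound on $n$.

Hence $\sum_iu_i(J_i-D)>0$ with probability at least $(1-3\eta)\theta$. Dividing by $D$ proves the lemma. ■

### 5.3 The Exact Trade-off

**Corollary 15** *Fix $\rho_0>\alpha>1$, $k\ge1$ and $\bar\theta<1/2$. Let $\lambda$, $|X|$ and $M=N/(\lambda\ln|X|)$ tend to infinity. Let $\rho\in(\alpha,\rho_0]$ vary in any way such that*
$$\theta_0:=\frac{\ln(1/\zeta)}{\ln M}\le\bar\theta.$$
*Then the least worst-case failure probability of a nonadaptive blind $(N,k)$-method is $(1+o(1))\theta_0^k$.*

**Proof:** We have $\zeta\le\zeta_0:=(\rho_0-\alpha)/(\rho_0-1)<1$, so $\theta_0=\Omega(1/\ln M)$. Also $\zeta^{-1/\theta_0}=M$. Fix a small $t>0$.

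For the upper bound, apply Theorem 9 with $\theta=(1+t)\theta_0$, $\eta=t$ and $\delta=1/M$. It uses $O(\lambda\ln(|X|M)\,M^{1/(1+t)})$ samples in all, which is eventually at most $N$. It fails with probability at most $(\frac{1+t}{1-t}\theta_0)^k+1/M$, and $1/M=o(\theta_0^k)$.

For the lower bound, apply Theorem 12 with $\theta=(1-t)\theta_0$ and a constant $\eta\le t$ so small that $(1+\eta)^2\le\zeta_0^{-t/2}$. Then $\beta\le\zeta^{1-t/2}<1$ and $\beta^{-1/\theta}\ge M^{1+t/2}$. The first fraction in (6) is at least $(\ln M)^{-O(1)}$, so (6) eventually holds. The failure probability is then at least
$$(1-t)(1-2/|X|)\big((1-3t)(1-t)\theta_0\big)^k.$$
Letting $t\to0$ finishes the proof. ■

To obtain the statement in the abstract, fix $\delta<2^{-k}$, let $\rho=(1+\varepsilon)\alpha$, and take $N=\lceil\lambda\ln|X|\cdot\varepsilon^{-1/\theta}\rceil$ for a constant $\theta<1/2$. As $\varepsilon\to0$ and $\lambda,|X|\to\infty$, the optimal failure probability tends to $\theta^k$. So this many samples suffice if $\theta<\delta^{1/k}$, and do not suffice if $\theta>\delta^{1/k}$.

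## 6 From Nonadaptive to Adaptive Methods

An adaptive method could use the reported values to search for expensive samples, for instance by binary search or by calls on single scenarios. For a fixed target ratio, this gains little.

**Theorem 16** *For all $1<\alpha<\rho<\lambda$ there is a constant $d_0>0$ such that, for all $N,k\ge1$, every blind $(N,k)$-method fails with probability at least*
$$\left(\frac{d_0}{k^6\ln(2kN)}\right)^k$$
*for some instance with $|X|=3$ and some solver.*

The solver will answer as though every sample had the same large cost $T$. Here it uses the freedom in Definition 1 to report an upper bound on $\hat f_w(x)$. Any $k$ such answers can be explained by at most $k$ outliers, and the next lemma bounds the probability that suitable outliers are present.

**Lemma 17** *Let $0<\gamma<1/10$ and $T\ge2/\gamma$. There is $d_1=d_1(\gamma,T)>0$ such that, for all $N,k\ge1$, some random variable $H\ge0$ of mean at most 1 has the following property. For any probability vectors $w^1,\dots,w^k\in\mathbb R^N$, independent copies of $H$ satisfy*
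$$\Pr\Big[(1-\gamma)T\le\sum_iw_i^jH_i\le(1+4\gamma)T\ \text{ for all }j\Big]\ge\left(\frac{d_1}{k^6\ln(2kN)}\right)^k.$$

**Proof of Theorem 16:** Let $\gamma=(\alpha-1)/(10\alpha)$. Define $B$ from $T$ by $B(1-\alpha/\lambda)=(\alpha-1)T/2$. Take $T\ge2/\gamma$ so large that $(1+B)/(1+B/\lambda)>\rho$.

Let $X=\{0,1,2\}$ with $c(0)=0$ and $c(1)=c(2)=B/\lambda$, and choose $x^*\in\{1,2\}$ uniformly at random. A scenario is a value $H$ from Lemma 17. Set $q(x^*,H)=H$, and $q(x,H)=H+B$ for $x\ne x^*$. Then (A1)–(A3) hold. Since $\mathbf E[H]\le1$, every output other than $x^*$ is a failure.

If $\sum_iw_iH_i\in[(1-\gamma)T,(1+4\gamma)T]$, the solver answers $(0,v_0)$, where $v_0=(1+4\gamma)T+B$. Otherwise it answers optimally. The first answer is valid because $\gamma(4+\alpha)\le(\alpha-1)/2$, which gives
$$\hat f_w(0)\le v_0\le\alpha\big((1-\gamma)T+B/\lambda\big)\le\alpha\min_x\hat f_w(x).$$

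Fix the coins of the method, and let $w^1,\dots,w^k$ be the calls it makes if every answer is $(0,v_0)$. These vectors do not depend on the samples. On the event of Lemma 17, by induction on the calls, the method makes exactly these calls and receives exactly these answers. It then misses $x^*$ with conditional probability at least $1/2$. Averaging over $x^*$ proves the theorem with $d_0=d_1/2$. ■

**Proof of Lemma 17:** Let $R=\lceil2k^2/\gamma^2\rceil$ and $\Lambda=\ln(12TRN)$. Give $H$ the density $1/(\Lambda(1+z)^2)$ on $(0,e^\Lambda-1]$, and put the remaining mass at zero. Then $\mathbf E[H]\le1$.

Let $\bar w=\frac1k\sum_jw^j$, so that $w_i^j\le k\bar w_i$. Call a set $S$ of at most $k$ indices *useful* if $\bar w_i\ge1/(4RN)$ for all $i\in S$, and some vector $y\ge0$ supported on $S$ satisfies
$$|\langle w^j,y\rangle-1|\le\gamma\quad\text{for all }j. \tag{8}$$

*There are many useful sets.* Draw $R$ indices independently from $\bar w$. If $i$ is drawn $n_i\ge1$ times, let $y_i=n_i/(R\bar w_i)$, and let $y_i=0$ otherwise. Each $\langle w^j,y\rangle$ has mean 1 and variance at most $k/R$. By Chebyshev's inequality and a union bound, (8) fails with probability at most $1/2$. An index with $\bar w_i<1/(4RN)$ is drawn with probability at most $1/4$.

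By Carathéodory's theorem for cones, we can shrink the support of $y$ to at most $k$ indices without changing the $k$ inner products. So the drawn indices contain a useful set with probability at least $1/4$. They contain a given set $S$ with probability at most $R^{|S|}\prod_{i\in S}\bar w_i$. Therefore
$$\sum_{S\text{ useful}}\ \prod_{i\in S}\bar w_i\ge\frac1{4R^k}. \tag{9}$$

*Each useful set gives a favorable event.* For each useful $S$, fix a vector $y$ supported on $S$ that satisfies (8). Let $E_S$ be the event that

- (i) $\dfrac{\gamma}{k^2\bar w_i}\le\dfrac{H_i}T-y_i\le\dfrac{2\gamma}{k^2\bar w_i}$ for all $i\in S$, and
- (ii) $\sum_{i\notin S}w_i^jH_i\le2$ for all $j$.

On $E_S$, every $\sum_iw_i^jH_i$ is at least $(1-\gamma)T$ and at most $(1+\gamma)T+2\gamma T+2\le(1+4\gamma)T$. So $E_S$ implies the event in the lemma.

Averaging (8) over $j$ gives $\bar w_iy_i\le1+\gamma$. The interval prescribed for $H_i$ in (i) therefore consists of positive points $z$ with $1+z\le3T/\bar w_i\le e^\Lambda$. Its length is $T\gamma/(k^2\bar w_i)$, so its probability is at least $a\bar w_i$, where $a=\gamma/(9T\Lambda k^2)<1$.

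Condition (ii) is independent of (i). It is an intersection of $k$ decreasing events, each of probability at least $1/2$ by Markov's inequality. By Fact 4,
$$\Pr[E_S]\ge(a/2)^k\prod_{i\in S}\bar w_i. \tag{10}$$

*The events overlap little.* On $E_S$ we have $\sum_i\bar w_iH_i\le2T$. Hence at most $2k^2/\gamma\le R$ indices satisfy $\bar w_iH_i\ge T\gamma/k^2$, and by (i) they include all of $S$. An outcome thus lies in at most $(R+1)^k$ of the events $E_S$. Together with (9) and (10), this gives
$$\Pr\Big[\bigcup_SE_S\Big]\ge\frac14\left(\frac{a}{2R(R+1)}\right)^k.$$
The lemma follows, since $R=O(k^2)$ and $\Lambda=O(\ln 2kN)$, with constants depending only on $\gamma$ and $T$. ■

**Corollary 18** *Fix $1<\alpha<\rho<\lambda$, and let $N\to\infty$ with $3\le|X|\le\exp(N^{1/3})$. The following hold both for adaptive and for nonadaptive blind methods with $N$ samples.*

*(a) For fixed $k$, the least worst-case failure probability is $\Theta((\ln N)^{-k})$.*

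*(b) The least number of calls that achieves failure probability $1/N$ is $\Theta(\log N/\log\log N)$.*

**Proof:** Theorem 16 extends to larger $X$ by duplicating the decision $0$. It gives the lower bound in (a). For $k\le\ln N$ it gives failure probability at least $(\ln N)^{-O(k)}$, which yields the lower bound in (b).

For the upper bounds, apply Theorem 9 with $\theta=2\ln(1/\zeta)/\ln N$, $\eta=1/2$ and $\delta=1/(2N)$. For $k\le\ln N$ it uses $O(kN^{5/6})$ samples, which is eventually at most $N$. It fails with probability at most $(2\theta)^k+1/(2N)$. This is $O((\ln N)^{-k})$ for fixed $k$, and is at most $1/N$ for some $k=O(\log N/\log\log N)$. ■
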